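# The Worst Follower in Linear Leader-Follower Tracking: A Sharp Trade-off Between Network Size and Connectivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how accurately every follower of a multi-agent system can track a leader whose disturbance is bounded only in rate of change. The agents are integrator chains of order $n$, and the networks are undirected with weighted degrees at most one. The protocols are linear, diffusively coupled and independent of the network. They have bounded gains, but may be time-varying and have unlimited memory. We ask when the peak error of the worst follower, starting from rest, is at most $CN^\theta\lambda^{-a}$ on all networks, where $N$ is the number of followers and $\lambda$ is the smallest eigenvalue of the grounded Laplacian. For $0<\theta<1/2$, we prove that the infimum of the attainable exponents $a$ is
$$\frac{n+1}{1+\frac4\pi\arcsin\sqrt\theta}.$$
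A fractional-order distributed observer approaches this value. For time-invariant protocols of finite order, the optimum is instead $n+1$ throughout the range. It follows that the first-order design of Yan and Fang has the best exponent $a$ among finite-order protocols, whereas their second-order design satisfies no such bound with $\theta<1/2$.

## 1. Introduction

In a leader-follower multi-agent system (MAS), a group of followers must reproduce the motion of a leader that only a few of them can sense. Distributed observers are a standard means to this end [2]. Yan and Fang [1] extended them to a leader driven by an unknown disturbance of bounded rate, and proved bounded-error tracking for first- and second-order agents. Their analysis uses the Euclidean norm of the stacked errors. For an individual follower, it therefore gives a bound that contains a factor $\sqrt N$ and a negative power of the smallest eigenvalue $\lambda$ of the grounded Laplacian.

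Both factors matter in a large network. The dependence of disturbance amplification on $\lambda$ has been computed for static controllers [3]. Limits on quadratic performance are known for static and dynamic feedback on lattices [4, 5], as are obstructions to the stability of high-order consensus [6]. Serial consensus gives size-independent maximum-norm bounds on transients [7]. Sliding-mode observers estimate the leader exactly when a bound on its input is known [8], but they are discontinuous, whereas the disturbance channel in [1] is linear. To our knowledge, none of these studies determines the best per-follower guarantee of a linear protocol.

We consider the following question: how much of the dependence on $\lambda$ can a linear protocol remove, if the error of its worst follower may grow only as $N^\theta$? For $0<\theta<1/2$, define
$$\varphi_\theta=\arcsin(1-2\theta),\qquad \gamma(\theta)=\frac{\pi}{2\pi-2\varphi_\theta}=\frac{1}{1+\frac4\pi\arcsin\sqrt\theta}. \tag{1}$$
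For the networks and protocols specified in Section 2.4, we prove three results about bounds of the form $CN^\theta\lambda^{-a}$.

- Every $a>(n+1)\gamma(\theta)$ is attainable (Theorem 1).
- No $a<(n+1)\gamma(\theta)$ is attainable, even with time-varying gains and infinite-dimensional states and messages. Moreover, a bound with this $\theta$ and any $a$ forces an error of at least $N^{2(n+1)\gamma(\theta)-o(1)}$ on a path (Theorem 2).
- Time-invariant protocols of finite order need $a\ge n+1$, and this value is attained (Theorem 3).

We do not decide whether $a=(n+1)\gamma(\theta)$ itself is attainable.

Several ingredients are classical. The angle $\varphi_\theta$ describes the $L^{1/\theta}$ sector of symmetric Markov generators [9], and it is known to be optimal there [10]. Our layered networks imitate regular trees, whose $\ell^p$ spectra are ellipses [11]. The exponent associated with a corner appears in Szegő's extension of Markov's inequality [12]. Fractional-order consensus, with a stability condition on the arguments of the Laplacian eigenvalues, is studied in [13]. The contribution here is the trade-off (1). Its main step shows that a worst-follower bound on undirected networks, whose spectra are real, forces every protocol to tolerate a whole sector of complex eigenvalues.

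Section 2 collects preliminaries. Section 3 develops and analyzes the protocol, and Section 4 proves the lower bounds. Section 5 applies the results to the designs in [1], and Section 6 concludes.

## 2. Preliminaries

### 2.1. Notation

We write $\|\cdot\|_p$ for the $p$-norm and its induced norm, and $\mathbf 1$ for the vector of ones. Complex powers are principal values. The letter $C$ denotes positive constants that may change from line to line. They may depend on the protocol and on fixed parameters, but never on the network or on time. We set
$$\Sigma(\varphi,r)=\{\mu\in\mathbb C: 0<|\mu|\le r,\ |\arg\mu|\le\varphi\}.$$

### 2.2. Graph Theory

A network $\mathcal G$ has followers $1,\dots,N$, symmetric edge weights $a_{ij}\ge0$, and weights $b_i\ge0$ on the links from the leader. Its grounded Laplacian $H$ is given by
$$(Hv)_i=\sum_j a_{ij}(v_i-v_j)+b_iv_i .$$
The smallest eigenvalue of $H$ is denoted by $\lambda$. The path $\mathcal P_N$ has $b_1=a_{i,i+1}=1/4$ and no other links. Its eigenvalues lie in $(0,1)$.

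### 2.3. Complex Analysis

Two standard facts will be needed.

**Lemma 1** (two-constants theorem [14]). *Let $0<\varphi<\pi/2$ and $\rho=\pi/(2\pi-2\varphi)$. Suppose that $v$ is subharmonic on $\mathbb C$, that $v\le0$ on $\Sigma(\varphi,r)$, and that $v\le M$ on $|\mu|=r$, where $M\ge0$. Then $v(\mu)\le\frac4\pi M(|\mu|/r)^\rho$ for $0<|\mu|\le r$.*

This form follows because $\zeta=(-\mu/r)^\rho$ maps the rest of the disk onto a half-disk. There the harmonic measure of the arc is $\frac4\pi\operatorname{Re}\arctan\zeta\le\frac4\pi|\zeta|$.

**Lemma 2** (Bernstein [15, Theorem 8.2]). *Let $g$ be entire, with $|g|\le M$ on the ellipse $\{\sin^2(\zeta/2):\operatorname{Im}\zeta=\varepsilon\}$, $\varepsilon>0$. Then some polynomial of degree at most $m$ approximates $g$ on $[0,1]$ within $2Me^{-\varepsilon m}/(e^\varepsilon-1)$.*

### 2.4. Assumptions

The agents obey
$$x_i^{(n)}=u_i+f_i,\qquad i=0,1,\dots,N,$$
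where agent 0 is the leader and $n\ge1$. The disturbances and $u_0$ are Lipschitz in time. The system starts from rest, meaning that all states, all disturbances and $u_0$ vanish at $t=0$.

**Assumption 1.** The matrix $H$ is positive definite, and $\sum_ja_{ij}+b_i\le1$ for every $i$.

In particular, $\lambda\le1$.

**Assumption 2.** When $u_0=0$ and $f_1=\dots=f_N=0$, the closed loop of follower $i$ has the form
$$\dot z_i=F(t)z_i+G(t)\Big[\sum_ja_{ij}(z_i-z_j)+b_i(z_i-z_0)\Big],\qquad x_i=P(t)z_i . \tag{2}$$
The state $z_i$ lies in a Banach space. The operators $F,G,P$ are piecewise continuous and uniformly bounded in $t$, and they are the same for all followers and all networks. The leader's message $z_0(t)$ is continuous, does not depend on the network, and grows at most exponentially when $f_0(t)=t$.

A protocol has *finite order* if $F,G,P$ are constant matrices and $z_0$ is the output of a finite-dimensional linear time-invariant filter driven by $x_0,\dots,x_0^{(n)}$.

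## 3. Fractional-Order Leader-Follower Tracking

This section formulates the problem and constructs protocols that approach the curve (1).

### 3.1. Problem Formulation

With $u_0=0$ and undisturbed followers, define the worst-follower gain
$$E(\mathcal G)=\sup_{|\dot f_0|\le1}\ \sup_{t\ge0}\ \max_i|x_i(t)-x_0(t)| .$$
The objective is a single protocol such that
$$E(\mathcal G)\le CN^\theta\lambda^{-a}\quad\text{for every network satisfying Assumption 1,} \tag{3}$$
where $0<\theta<1/2$ and $a>0$.

**Remark 1.** For a time-invariant protocol with integrable impulse responses, $E(\mathcal G)$ is the largest of their $L^1$ norms. It then also equals the worst-case ultimate error, which is the quantity considered in [1]. •

### 3.2. Proposed Algorithm

Fix $\gamma\in(\gamma(\theta),1]$ and put $\sigma=1/\gamma-1\in[0,1)$. Follower $i$ computes estimates $r_i^1,\dots,r_i^{n+2}$ of $x_0$ and sends them to its neighbors. With $r_i^0=0$, the observer is
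$$\begin{aligned}
\eta_i^l&=\sum_ja_{ij}(r_i^l-r_j^l)+b_i(r_i^l-x_0),\\
\dot y_i^l(\omega)&=-\omega y_i^l(\omega)+\eta_i^l,\qquad 0\le\omega\le1,\\
\dot r_i^l&=\dot r_i^{l-1}-\eta_i^l-\frac{\sin\pi\sigma}{\pi}\int_0^1\Big(\frac{1-\omega}{\omega}\Big)^{\sigma}y_i^l(\omega)\,d\omega
\end{aligned} \tag{4}$$
for $l=1,\dots,n+2$. The memory $y_i^l$ lies in $C[0,1]$. It is omitted when $\gamma=1$.

For the local loop, write $(s+1)^{2n}=s^{n+1}Q(s)+R(s)$ with $\deg R\le n$. Apply the proper controller
$$u_i=\frac{R(s)}{sQ(s)}\,\big(r_i^{n+2}-x_i\big). \tag{5}$$

The protocol (4)–(5) satisfies Assumption 2, and it has finite order when $\gamma=1$. It requires position measurements only, and no knowledge of $N$, $\lambda$ or the rate bounds.

### 3.3. Stability Analysis

We begin with a resolvent estimate. It is a form of the result in [9], and we include the proof.

**Lemma 3.** *Let $p=1/\theta$ and $\varphi_\theta<\varphi'<\pi$. Under Assumption 1,*
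$$\|(zI+H)^{-1}\|_p\le \frac{C}{|z|+\lambda}\qquad\text{for }|\arg z|\le\pi-\varphi' .$$

**Proof:** Put $J(\xi)=|\xi|^{p-2}\xi$. For a complex vector $v$ with $\|v\|_p=1$, consider
$$w=\sum_i(Hv)_i\overline{J(v_i)}=\sum_{i<j}a_{ij}(v_i-v_j)\overline{\big(J(v_i)-J(v_j)\big)}+\sum_ib_i|v_i|^p .$$
Let $d=v_i-v_j$ and $\xi_\tau=v_j+\tau d$. Differentiating $J$ along this segment gives
$$d\,\overline{\big(J(v_i)-J(v_j)\big)}=|d|^2\int_0^1|\xi_\tau|^{p-2}\Big[\frac p2+\Big(\frac p2-1\Big)e^{\mathrm i\vartheta(\tau)}\Big]d\tau$$
for a real function $\vartheta$. The bracket has argument at most $\arcsin(1-2/p)=\varphi_\theta$ in absolute value. Hence $|\arg w|\le\varphi_\theta$.

The bracket also has real part at least 1. Put $\tilde v_i=|v_i|^{p/2}$. By the Cauchy–Schwarz inequality,
$$|\tilde v_i-\tilde v_j|^2\le\frac{p^2}{4}|d|^2\int_0^1|\xi_\tau|^{p-2}d\tau .$$
Therefore $\operatorname{Re}w\ge4p^{-2}\tilde v^\top H\tilde v\ge4p^{-2}\lambda$.

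The angle between $z$ and $w$ is at most $\pi-(\varphi'-\varphi_\theta)$. Hölder's inequality now gives
$$\|(zI+H)v\|_p\ge|z+w|\ge\sin\Big(\frac{\varphi'-\varphi_\theta}{2}\Big)(|z|+|w|),$$
which proves the claim. •

**Theorem 1.** *Let $0<\theta<1/2$ and $\gamma(\theta)<\gamma\le1$. Suppose that $|\dot u_0+\dot f_0|\le q$ and $|\dot f_i|\le q_1$ for $i\ge1$. On every network satisfying Assumption 1, the protocol (4)–(5), started from rest, yields*
$$\sup_{t\ge0}\max_i|x_i-x_0|\le C\big(q\,N^\theta\lambda^{-(n+1)\gamma}+q_1\big).$$
*In particular, (3) holds with $a=(n+1)\gamma$. Moreover, $E(\mathcal P_N)\le CN^{2(n+1)\gamma}$.*

**Proof:** We use the Stieltjes representation
$$\Big(1+\frac1s\Big)^\sigma=1+\frac{\sin\pi\sigma}{\pi}\int_0^1\Big(\frac{1-\omega}{\omega}\Big)^{\sigma}\frac{d\omega}{s+\omega}.$$
With $\psi(s)=s^{1+\sigma}(1+s)^{-\sigma}$, it turns (4) into $\psi\,(r^l-r^{l-1})=H(x_0\mathbf 1-r^l)$. It follows that
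$$x_0\mathbf 1-r^{n+2}=h*\big(x_0^{(n+1)}\mathbf 1\big),\qquad \hat h(s)=s^{-(n+1)}\big[\psi(\psi I+H)^{-1}\big]^{n+2}.$$

The inequality $\gamma>\gamma(\theta)$ is equivalent to $(1+\sigma)\pi/2<\pi-\varphi_\theta$. Choose $\beta\in(\pi/2,\pi)$ with $(1+\sigma)\beta<\pi-\varphi_\theta$.

In the sector $|\arg s|\le\beta$, the argument of $1+s$ lies between $0$ and $\arg s$. Thus $|\arg\psi|\le(1+\sigma)\beta$, and also $|\psi|\le C|s|^{1/\gamma}$. By Lemma 3, $\hat h$ is holomorphic in this sector and
$$\|\hat h(s)\|_p\le C|s|^{-(n+1)}\min\{1,|s|/\lambda^\gamma\}^{(n+2)/\gamma}.$$

Move the inversion contour to the rays $\arg s=\pm\beta$. On them $|e^{st}|=e^{-t|s||\cos\beta|}$, so integration in $t$ gives
$$\int_0^\infty\|h(t)\|_p\,dt\le C\int_0^\infty\tau^{-(n+1)}\min\{1,\tau/\lambda^\gamma\}^{(n+2)/\gamma}\,\frac{d\tau}{\tau}\le C\lambda^{-(n+1)\gamma}.$$
Since $\|\mathbf 1\|_p=N^\theta$, we obtain $|x_0-r_i^{n+2}|\le CqN^\theta\lambda^{-(n+1)\gamma}$ for every $i$.

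Next, (5) gives
$$x_0-x_i=\frac{Q(s)}{(s+1)^{2n}}\big(x_0^{(n+1)}-\dot f_i\big)+\frac{R(s)}{(s+1)^{2n}}\big(x_0-r_i^{n+2}\big).$$
Both filters are stable and independent of the network. This proves the first assertion.

Finally, the eigenvalues of $\mathcal P_N$ are $\lambda_j=\sin^2(\zeta_j/2)$, where $\zeta_j=(2j-1)\pi/(2N+1)$. They satisfy $\lambda_j\ge(\zeta_j/\pi)^2$. The unit eigenvectors $v_j$ have entries $2(2N+1)^{-1/2}\sin(i\zeta_j)$, so every entry of $(v_j^\top\mathbf 1)v_j$ is at most 2 in modulus. Each mode behaves as a single follower with $b_1=\lambda_j$. Hence
$$E(\mathcal P_N)\le C\sum_j\lambda_j^{-(n+1)\gamma}\le CN^{2(n+1)\gamma}.\qquad\bullet$$

## 4. Limits of Leader-Follower Tracking

This section shows that the exponents in Theorem 1 cannot be improved. Only the disturbance $f_0(t)=t$ is used, so that $x_0(t)=t^{n+1}/(n+1)!$.

For $\mu\in\mathbb C$, let $Z(t,\mu)$ solve
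$$\dot Z=FZ+\mu G(Z-z_0),\qquad Z(0)=0,$$
and put $e(t,\mu)=x_0(t)-P(t)Z(t,\mu)$. Since $(H\mathbf 1)_i=b_i$, diagonalizing $H$ in (2) gives
$$x_0(t)\mathbf 1-x(t)=e(t,H)\mathbf 1 .$$
The function $e(t,\cdot)$ is entire. By $Z(t,0)=0$ and Grönwall's inequality,
$$e(t,0)=\frac{t^{n+1}}{(n+1)!},\qquad |e(t,\mu)|\le e^{Ct}\quad(t\ge1,\ |\mu|\le1). \tag{6}$$

### 4.1. General Protocols

The key lemma extends (3) from real to complex eigenvalues.

**Lemma 4.** *Suppose that a protocol satisfying Assumption 2 achieves (3), and let $0<\varphi<\varphi_\theta$. There are $r_0\in(0,1]$ and a set $\Omega$, containing $\Sigma(\varphi,r_0)$ and an open neighborhood of $(0,1]$, such that*
$$|e(t,\mu)|\le C|\mu|^{-a}\qquad\text{for all }t\ge0,\ \mu\in\Omega .$$

**Proof:** Fix $t$ and write $g=e(t,\cdot)$. A single follower with $b_1=\mu$ shows that
$$|g(\mu)|\le C\mu^{-a},\qquad0<\mu\le1. \tag{7}$$
We proceed in three parts. Part a) bounds an entry of $g$ applied to a tridiagonal matrix. Part b) converts this into a bound on an ellipse, and Part c) covers the sector by ellipses.

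Choose parameters
$$\ell>0,\qquad c>2\cosh\ell,\qquad 0<\eta'<\eta:=(1-2\theta)\ell .$$
They will be fixed in Part c). Let $0<\delta\le1/(c+2)$. No constant below depends on $\delta$ or on the number $m$ of layers.

*Part a):* Choose $A\ge2$ with $A(c-2\cosh\ell)\ge2$. For $m\ge2$, set $\nu_j=\lceil Ae^{\ell j}\rceil$ for $1\le j\le m$, and $\nu_0=\nu_{m+1}=0$. Then
$$\nu_{j-1}+\nu_{j+1}\le c\,\nu_j,\qquad1\le j\le m. \tag{8}$$

Form a network with $m$ layers, where layer $j$ has $\nu_j^2$ followers. Join every follower in layer $j$ to every follower in layer $j+1$ with weight $\delta/(\nu_j\nu_{j+1})$. Give each follower in layer $j$ the leader weight
$$\delta\Big(c-\frac{\nu_{j-1}+\nu_{j+1}}{\nu_j}\Big),$$
which is nonnegative by (8). Every weighted degree equals $\delta c\le1$.

Let $\phi_j$ be the indicator vector of layer $j$ divided by $\nu_j$. These vectors are orthonormal. On their span, $H$ acts as
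$$T=\delta(cI-A_m),$$
where $A_m$ is the adjacency matrix of the unweighted path on $m$ vertices. On the orthogonal complement, $H$ acts as $\delta cI$. Thus
$$\lambda\ge\delta(c-2),\qquad N\le Ce^{2\ell m}.$$
Since $\mathbf 1=\sum_j\nu_j\phi_j$, the error of a follower in layer 1 is
$$\nu_1^{-1}\sum_{j=1}^m\nu_j\,g(T)_{1j}. \tag{9}$$

Now build a second network by replacing $\nu_m$ with $\lceil\nu_m/2\rceil$. Inequality (8) still holds because $c>2$, and **the matrix $T$ is unchanged**. The two values of (9) therefore differ by $\nu_1^{-1}\lfloor\nu_m/2\rfloor\,g(T)_{1m}$. Applying (3) to both networks gives
$$|g(T)_{1m}|\le Ce^{-\ell m}e^{2\theta\ell m}\delta^{-a}=C\delta^{-a}e^{-\eta m}. \tag{10}$$

*Part b):* Consider the even, entire, $2\pi$-periodic function
$$W(\zeta)=\sin^2\zeta\;g\big(\delta(c-2\cos\zeta)\big)=\sum_{k\in\mathbb Z}w_ke^{\mathrm ik\zeta}.$$
By (7), $|W|\le C\delta^{-a}$ on the real axis. Hence $|w_k|\le C\delta^{-a}$ for all $k$.

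Put $M=m+1$. The matrix $A_m$ has eigenvalues $2\cos(j\pi/M)$, with unit eigenvectors whose $k$th entries are $\sqrt{2/M}\sin(jk\pi/M)$. Therefore
$$g(T)_{1m}=\frac2M\sum_{j=1}^{M-1}(-1)^{j+1}W(j\pi/M)=-4\big(w_M+w_{3M}+w_{5M}+\cdots\big). \tag{11}$$

Let $\Lambda=\sup_{k\ge0}|w_k|e^{\eta k}$, which is finite because $W$ is entire. Choose $M_0\ge3$ with $\sum_{j\ge1}e^{-2j\eta M_0}\le1/2$. For $M\ge M_0$, (10) and (11) give
$$|w_M|e^{\eta M}\le C\delta^{-a}+\Lambda/2 .$$
For $M<M_0$, the same inequality follows from $|w_M|\le C\delta^{-a}$. Hence $\Lambda\le C\delta^{-a}$.

Summing the Fourier series gives $|W|\le C\delta^{-a}$ on the line $\operatorname{Im}\zeta=\eta'$. On that line $|\sin\zeta|\ge\sinh\eta'$. The maximum principle then yields
$$|g|\le C\delta^{-a}\quad\text{on }\delta\mathcal E,\qquad\mathcal E=\{c-2\cos\zeta:|\operatorname{Im}\zeta|\le\eta'\}. \tag{12}$$

*Part c):* The filled ellipse $\mathcal E$ has center $c$ and semi-axes $2\cosh\eta'$ and $2\sinh\eta'$. It lies in the open right half-plane. The ray of argument $\vartheta\in(-\pi/2,\pi/2)$ meets it exactly when
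$$|\sin\vartheta|\le\frac{2\sinh\eta'}{\sqrt{c^2-4}} .$$
As $c\downarrow2\cosh\ell$ and $\eta'\uparrow\eta$, the right side tends to $\sinh((1-2\theta)\ell)/\sinh\ell$. This in turn tends to $1-2\theta$ as $\ell\downarrow0$. We may therefore fix the parameters so that every ray with $|\vartheta|\le\varphi$ meets $\mathcal E$.

Let $\Omega$ be the union of the sets $\delta\mathcal E$ over $0<\delta\le1/(c+2)$. It contains $\Sigma(\varphi,r_0)$ with $r_0=(c-2\cosh\eta')/(c+2)$. It also contains a neighborhood of $(0,1]$, since $c+2$ is an interior point of $\mathcal E$. On $\delta\mathcal E$ we have $|\mu|\le C\delta$, so (12) proves the lemma. •

We can now establish the main lower bound.

**Theorem 2.** *Let $0<\theta<1/2$, and suppose that a protocol satisfying Assumption 2 achieves (3). Then*
$$a\ge(n+1)\gamma(\theta).$$
*Moreover, whatever the value of $a$, for every $\gamma'<\gamma(\theta)$ we have*
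$$E(\mathcal P_N)\ge N^{2(n+1)\gamma'}$$
*for all sufficiently large $N$.*

**Proof:** Fix $0<\varphi<\varphi_\theta$ and put $\rho=\pi/(2\pi-2\varphi)$. For $t\ge1$, consider the subharmonic function
$$\log|e(t,\mu)|+a\log|\mu|-\log C .$$
With $C$ large, it is nonpositive on $\Sigma(\varphi,r_0)$ by Lemma 4. It is at most a constant times $t$ on $|\mu|=r_0$ by (6). Lemma 1 gives
$$|e(t,\mu)|\le C|\mu|^{-a}\exp\big(Ct|\mu|^\rho\big),\qquad0<|\mu|\le r_0 . \tag{13}$$

For large $t$, apply the maximum principle on the circle $|\mu|=t^{-1/\rho}$. By (6) and (13),
$$\frac{t^{n+1}}{(n+1)!}=|e(t,0)|\le Ct^{a/\rho}.$$
Hence $a\ge(n+1)\rho$. Letting $\varphi\uparrow\varphi_\theta$ proves the first assertion.

For the second assertion, take $N$ large and set
$$\varepsilon=(2a+3)\frac{\log N}{N},\qquad t=\varepsilon^{-2\rho},\qquad g=e(t,\cdot).$$
Every point $\mu=\sin^2((\xi+\mathrm i\varepsilon)/2)$ with $\xi$ real satisfies
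$$|\mu|\ge\varepsilon^2/4,\qquad\operatorname{Re}\mu\ge-\varepsilon^2,\qquad|\operatorname{Im}\mu|\le2\varepsilon\sqrt{|\mu|}.$$
Choose $C_1$ large in terms of $\varphi$. Such a point then either satisfies $|\mu|\le C_1\varepsilon^2$ or has $|\arg\mu|\le\varphi$.

In the first case, (13) gives $|g(\mu)|\le C\varepsilon^{-2a}$. In the second case, $\mu\in\Omega$ for large $N$, because the ellipse shrinks to $[0,1]$ as $\varepsilon\to0$. Lemma 4 then gives the same bound.

By Lemma 2, there is a polynomial $\Pi$ of degree at most $N-1$ with
$$\max_{[0,1]}|g-\Pi|\le C\varepsilon^{-2a-1}e^{-\varepsilon N}\le CN^{-2}.$$
On $\mathcal P_N$, the vector $H^k\mathbf 1$ is supported on the first $k$ followers when $1\le k<N$. Thus $(\Pi(H)\mathbf 1)_N=\Pi(0)$, and
$$|(g(H)\mathbf 1)_N-g(0)|\le(1+\sqrt N)\max_{[0,1]}|g-\Pi|\le1$$
for large $N$. We conclude that
$$E(\mathcal P_N)\ge\frac{t^{n+1}}{(n+1)!}-1\ge\frac1C\Big(\frac{N}{\log N}\Big)^{2(n+1)\rho}.$$
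Choosing $\varphi$ so that $\rho>\gamma'$ completes the proof. •

Theorems 1 and 2 together identify the optimal exponent, both in (3) and on paths.

### 4.2. Finite-Order Protocols

For a finite-order protocol, the Laplace transform $\hat e(s,\mu)$ of $e(\cdot,\mu)$ is rational in $(s,\mu)$. Let $D(s,\mu)$ be its denominator in lowest terms.

**Lemma 5.** *If a finite-order protocol achieves (3) with $\theta<1/2$, there is $c_0>0$ such that, for all small $s>0$, every root of $D(s,\cdot)$ satisfies $|\mu|\ge c_0s$.*

**Proof:** By Lemma 4, the Laplace integral is holomorphic for $\operatorname{Re}s>0$ and $\mu$ in the interior of some $\Sigma(\varphi,r_0)$. It agrees with the rational function for large $\operatorname{Re}s$.

The polynomial $D$ has no zeros in this open set. Otherwise it would have infinitely many there, all shared with the numerator, which is impossible for coprime polynomials in two variables.

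The transform is regular at $\mu=0$ for large $\operatorname{Re}s$, so no root of $D(s,\cdot)$ vanishes identically. By Puiseux's theorem [16], each root has the form
$$\mu(s)=\kappa s^{k/l}(1+o(1))\qquad(s\to0),$$
with $\kappa\ne0$, $l\ge1$, and $k,l$ coprime.

Suppose that $k/l>1$, so that $k\ge2$. Continuation around $s=0$ produces roots in which $\kappa$ is multiplied by each $l$th root of unity. As $\arg s$ ranges over $(-\pi/2,\pi/2)$, the arguments of their leading terms fill $l$ equally spaced open arcs, each of length $k\pi/l\ge2\pi/l$. These arcs are dense in the circle. Some root therefore enters the interior of $\Sigma(\varphi,r_0)$ at a small $s$ with $\operatorname{Re}s>0$, a contradiction.

Thus $k/l\le1$ for every root, which proves the claim. •

**Theorem 3.** *Let $0<\theta<1/2$. A finite-order protocol achieving (3) exists if and only if $a\ge n+1$.*

**Proof:** Sufficiency is Theorem 1 with $\gamma=1$.

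For necessity, put $S(s,\mu)=s^{n+2}\hat e(s,\mu)$, so that $S(s,0)=1$ by (6). For small $s>0$, Lemma 5 lets us write
$$S(s,\mu)=\frac{\Pi_s(\mu)}{\prod_j(1-\mu/\mu_j)},\qquad\Pi_s(0)=1,\qquad|\mu_j|\ge c_0s .$$
The degree of $\Pi_s$ and the number of factors are bounded independently of $s$.

On the interval $I_s=[c_0s/4,c_0s/2]$, the denominator is bounded above by a constant. Rescaling by $s$ and using the equivalence of norms on polynomials of bounded degree gives $\max_{I_s}|\Pi_s|\ge1/C$. Hence $\max_{I_s}|S|\ge1/C$.

On the other hand, (7) gives $|\hat e(s,\mu)|\le C\mu^{-a}/s$. Thus $|S|\le Cs^{n+1-a}$ on $I_s$. Letting $s\downarrow0$ forces $a\ge n+1$. •

## 5. Case Study

We now apply the results to the two designs of [1], with control gain $k>0$, using the error equations given there. When $u_0=0$ and the followers are undisturbed, the input observer and the local observers have zero error from rest. Both designs then have the form (2) and are of finite order.

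**First-order design.** Here $z_i=(x_i,\hat f_{0,i})$ and $z_0=(x_0,f_0)$, and
$$x_0\mathbf 1-x=(sI+kH)^{-1}(sI+H)^{-1}\mathbf 1\,\dot f_0 .$$
Since $\|e^{-tH}\|_\infty\le\min\{1,\sqrt Ne^{-\lambda t}\}$, integration gives
$$E(\mathcal G)\le\frac{(1+\frac12\log N)^2}{k\lambda^2}.$$
Thus (3) holds with $a=2$ for every $\theta>0$. By Theorem 3, no finite-order protocol has a smaller $a$ at any $\theta<1/2$. By Theorem 2, no protocol satisfying Assumption 2 has a fixed $a<2$ for all $\theta>0$.

**Second-order design.** Here $z_i=(x_i,v_i,\hat v_{0,i},\hat f_{0,i})$ and $z_0=(x_0,v_0,v_0,0)$, and
$$\hat e(s,\mu)=\frac{1+s+\mu}{s\,(s^2+\mu s+\mu)(s^2+s+k\mu)} .$$
The denominator has the uncancelled root $\mu=-s^2/(1+s)$, which violates the conclusion of Lemma 5. Hence this design satisfies (3) for no $\theta<1/2$ and no $a$. The factor $\sqrt N$ that comes from its Euclidean analysis cannot be replaced by a smaller power of $N$ while the dependence on $\lambda$ stays polynomial.

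The protocol (4)–(5) with $\gamma=1$ removes this defect. It achieves $a=3$ for every $\theta>0$, which is the best finite-order value for $\theta<1/2$.

The table lists the infimum of the attainable $a$, computed from (1).

| $\theta$ | $\downarrow0$ | $0.01$ | $1/16$ | $1/4$ | $\uparrow1/2$ |
|---|---|---|---|---|---|
| $n=1$, general protocols | 2 | 1.774 | 1.513 | $6/5$ | 1 |
| $n=1$, finite order | 2 | 2 | 2 | 2 | 2 |
| $n=2$, general protocols | 3 | 2.661 | 2.270 | $9/5$ | $3/2$ |
| $n=2$, finite order | 3 | 3 | 3 | 3 | 3 |

## 6. Conclusion

We have determined the trade-off between network size and connectivity in the worst follower's error, for linear, network-independent protocols with diffusive coupling and bounded gains. Allowing a factor $N^\theta$ with $0<\theta<1/2$ lowers the optimal exponent of $1/\lambda$ to $(n+1)\gamma(\theta)$. Fractional-order observers approach this value, while finite-order protocols remain at $n+1$.

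Two questions are left open. The first is whether the value $a=(n+1)\gamma(\theta)$ is attained. The second is the form of the trade-off on unweighted networks of bounded degree, since Lemma 4 uses small weights and dense connections between layers.

## References

[1] C. Yan, H. Fang, A new encounter between leader-follower tracking and observer-based control: Towards enhancing robustness against disturbances, arXiv:1905.04399, 2019.

[2] Y. Hong, G. Chen, L. Bushnell, Distributed observers design for leader-following control of multi-agent networks, Automatica 44 (2008).

[3] H. Hao, P. Barooah, Decentralized control of large vehicular formations: stability margin and sensitivity to external disturbances, arXiv:1108.1409.

[4] B. Bamieh, M. R. Jovanović, P. Mitra, S. Patterson, Coherence in large-scale networks: Dimension-dependent limitations of local feedback, arXiv:1112.4011.

[5] E. Tegling, P. Mitra, H. Sandberg, B. Bamieh, On fundamental limitations of dynamic feedback control in regular large-scale networks, arXiv:1710.02880.

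[6] E. Tegling, B. Bamieh, H. Sandberg, Scale fragilities in localized consensus dynamics, arXiv:2203.11708.

[7] J. Hansson, E. Tegling, Closed-loop design for scalable performance of vehicular formations, arXiv preprint, 2024.

[8] R. Aldana-López, D. Gómez-Gutiérrez, E. Usai, H. Haimovich, Exact leader estimation: A new approach for distributed differentiation, arXiv:2502.09529.

[9] V. A. Liskevich, M. A. Perelmuter, Analyticity of submarkovian semigroups, Proc. Amer. Math. Soc. 123 (1995).

[10] J. Voigt, The sector of holomorphy for symmetric submarkovian semigroups, in: Functional Analysis (Trier, 1994), de Gruyter, 1996.

[11] A. Figà-Talamanca, M. A. Picardello, Harmonic Analysis on Free Groups, Marcel Dekker, 1983.

[12] G. Szegő, Über einen Satz von A. Markoff, Math. Z. 23 (1925).

[13] Y. Cao, Y. Li, W. Ren, Y. Chen, Distributed coordination of networked fractional-order systems, IEEE Trans. Syst. Man Cybern. B 40 (2010).

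[14] T. Ransford, Potential Theory in the Complex Plane, Cambridge University Press, 1995.

[15] L. N. Trefethen, Approximation Theory and Approximation Practice, SIAM, 2013.

[16] R. J. Walker, Algebraic Curves, Princeton University Press, 1950.
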